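# Sampling Submodular Posteriors to Small Per-Pixel Error by One Graph Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian segmentation and restoration call for samples from a posterior on the labelings of a graph. Swendsen-Wang cuts aim at such samples but have no general bound on their running time. The minimum cut is fast but returns only the mode. This paper shows that one minimum cut, computed on randomly perturbed and coupled copies of the graph, gives an approximate sample.

Suppose that the labels are ordered, the prior energy is submodular, and an image of $n$ pixels is generated by the model with independent noise of bounded level. Then for all images outside a set of exponentially small probability, the output can be coupled to an exact posterior sample so that they differ in at most $\varepsilon n$ pixels on average. The number of copies does not depend on the graph or the temperature. Thus, for fixed $\varepsilon$, noise level and number of labels, the Bayes error per pixel is attained within $\varepsilon$ in polynomial time. Higher-order energies require submodular minimization in place of the cut. If a fixed fraction of the labels is revealed at random, polylogarithmically many copies reduce the expected error to $\varepsilon$ times the entropy of the labeling, plus an inverse polynomial.

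Under the same model assumptions, two-label Swendsen-Wang cuts can take exponential time for every choice of edge probabilities. Our number of copies is exponential in a power of $1/\varepsilon$, and we claim no bound in total variation.

## 1. Introduction

Many vision problems assign labels to the vertices of a graph, and a Bayesian model gives a posterior probability to each labeling. The mode of this posterior is often a poor summary [14]. The estimate with the fewest wrong pixels is computed from the marginals [22], and so are boundary probabilities and other measures of uncertainty. One therefore wants to sample.

Barbu and Zhu [1] introduced Swendsen-Wang cuts for this purpose, as an alternative to the spectral and minimum-cut methods. They wanted a sampler that stays fast at low temperature in the presence of image data. For two labels and no data, the Swendsen-Wang chain mixes in polynomial time on every graph [16], and there are extensions to fields of one sign [11]. Image data produce fields of both signs. The worst case is then equivalent to #BIS, the problem of approximately counting independent sets in bipartite graphs [6, 13], for which no polynomial-time algorithm is known.

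There are two other lines of work. The first uses geometry and random data. Polynomial-time samplers exist on lattices with independent random fields when correlations decay [7]. Local algorithms are nearly optimal for estimation from edge observations on amenable graphs when a few labels are revealed [8]. The second line uses optimization. Perturb-and-MAP [24] adds noise to the energy and minimizes it. With noise on single pixels this gives bounds on the partition function, while the exact formula alternates $n$ expectations and maximizations [17]. Copying variables gives approximate marginals on trees [18]. There are also variational bounds for submodular models [5], and convex relaxations whose error grows with the strength of the interactions [20]. We know of no earlier polynomial-time method that approaches the Bayes error for the whole class of models that graph cuts can optimize.

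This paper gives such a method. Its ideas and results are as follows.

1. We place copies of the graph at the leaves of a tree. Related copies receive correlated Gaussian fields and attract each other. For any energy, a random leaf of the joint minimizer has a Kullback-Leibler divergence from the Gibbs distribution that is a small fraction of the entropy plus the total variance, up to a chosen additive error (Theorem 1). If the energy is submodular, so is the joint energy.

2. For a submodular prior and an image generated by the model with bounded noise level, small divergence per pixel implies small error per pixel. For fixed accuracy, noise level and number of labels, a constant number of copies then suffices on every graph and at every temperature (Theorem 2).

3. At low temperature the labeling may have much less than $n$ bits of entropy, and an error of $\varepsilon n$ says little. If a fixed fraction of the labels is revealed at random, we bound the expected error by an $\varepsilon$ fraction of the entropy, plus an inverse polynomial (Theorem 3).

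4. Two-label Swendsen-Wang cuts do not have the guarantee of Theorem 2 from an arbitrary start. Extending Theorem 2 to all images would give an approximation scheme for #BIS (Section 6).

The main tool is an exact inequality showing that the minimizer cannot collect more reward from the noise than the entropy of its own output. The comparison labeling in the proof comes from stochastic localization [10, 9]. The construction can be viewed as a scenario tree [27] for the control formula of Boué and Dupuis [3].

## 2. Coupled copies: basic ideas

Consider a string of $k$ binary spins, tied so strongly that they always agree. Suppose that label 1 is favored by a total energy $\theta>0$. A sampler should choose it with probability $e^\theta/(1+e^\theta)$. The minimum cut always chooses it. If we add independent noise to each spin, the total noise has size $\sqrt k$, and a long string chooses label 1 with probability near $1/2$. No single amplitude is right for strings of different lengths.

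We therefore add noise in stages, with variances $s_1,s_2,\dots$. At stage $j$ each copy of the system splits into $N$ copies. They receive different fields of variance about $s_j$, and their descendants pay a penalty with weight $s_j/2$ for disagreeing. On a rigid string both the variance and the penalty are multiplied by $k$, so the string acts as one spin with parameters $ks_j$. When the $s_j$ grow geometrically, this amounts to a shift of the stages. Clusters of different sizes are thus treated alike, and we never have to find them.

Very large clusters are too rigid even for the first stage. But a large cluster receives much data, which leave little doubt about its label. Sections 4 and 5 give rigorous forms of these two observations.

## 3. Bayesian formulation

### 3.1. Labelings and energies

Let $V$ be a set of $n$ sites, and let $\Omega=\prod_{v\in V}\Omega_v$ be the space of labelings. Each $\Omega_v$ consists of at most $L+1$ points of a Euclidean space, at mutual distances at least 1, where $L\ge1$. An energy $H:\Omega\to\mathbb R$ defines

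$$\mu(x)=e^{-H(x)}/Z(H),\qquad Z(H)=\sum_{x\in\Omega}e^{-H(x)}.$$

We write $\mu(f)$ for the mean of $f$, $\mathrm{Ent}$ for Shannon entropy in nats, and $D(\nu\|\mu)$ for Kullback-Leibler divergence. The total variance $\mathrm{Var}(\mu)$ is the mean squared Euclidean distance of $x\sim\mu$ from its mean.

The labels are *ordered* if $\Omega_v\subset\{0,\dots,L\}$. In that case $H$ is *submodular* if

$$H(x\wedge x')+H(x\vee x')\le H(x)+H(x'),$$

where the minimum and maximum are taken at each site. Examples are:

- two-label segmentation with arbitrary attractive couplings and arbitrary fields;
- grey-level or depth models with convex penalties on label differences;
- random-cluster priors on partitions with an unknown number of parts. Here the sites are the edges of a graph, each on or off, and each connected component receives a weight $Q\ge1$.

A submodular energy can be minimized in polynomial time from its values [26]. We call it *pairwise* if it is a sum of submodular terms on one or two sites. A pairwise energy is minimized by one minimum cut [14, 21, 19, 25].

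### 3.2. Images and the error of a sampler

From here to the end of this section the labels are ordered. The true labeling $X$ is drawn from a prior with submodular energy. Given $X$, the observations $Y_v$ are independent, with densities $f_v(\cdot\mid X_v)$. The posterior $\mu_y$ has the prior energy plus the one-site terms $-\log f_v(y_v\mid x_v)$, so its energy is submodular. Labels with zero likelihood are removed from $\Omega_v$.

We say that the noise has *level* $\sigma$ if there are functions $g_v$ with

$$\mathbb E\big[e^{\lambda(g_v(Y_v)-a)}\mid X_v=a\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all } v,\ a\in\Omega_v,\ \lambda\in\mathbb R. \tag{1}$$

Additive Gaussian noise of variance $\sigma^2$ has level $\sigma$. For two labels, any two appearance models at total variation distance at least $\tau$ have level $1/(2\tau)$. To see this, take for $g_v$ an affine function of the indicator of an optimal test, and apply Hoeffding's lemma.

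The error of a sampler with law $\nu$ is

$$W(\nu,\mu)=\min\ \mathbb E\sum_v|X'_v-X''_v|,$$

where the minimum is over couplings of $X'\sim\nu$ and $X''\sim\mu$. It bounds the expected number of sites that must be changed to turn the output into an exact sample.

## 4. Sampling by one minimization

Take a rooted tree of depth $T$ in which every internal node has $N\ge2$ children. It has $K=N^T$ leaves. The ancestors of a leaf $\ell$ are $\ell_0,\ell_1,\dots,\ell_T=\ell$, starting from the root. Put

$$s_j=\frac1N\Big(1+\frac1N\Big)^{j-1},\qquad t_j=s_1+\dots+s_j=\Big(1+\frac1N\Big)^j-1 .$$

Each node $u$ other than the root receives an independent standard Gaussian vector $\gamma_u$, in the Euclidean space that contains $\Omega$. Let $\xi_u$ be $\gamma_u$ minus the average of the $N$ vectors in its sibling group, which includes $u$.

A *joint labeling* $z=(z_\ell)$ assigns an element of $\Omega$ to every leaf. Let $\bar z_u$ be the average of $z_\ell$ over the leaves below $u$. The reward and the joint energy are

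$$\Gamma(z)=\frac1K\sum_\ell\sum_{j=1}^T\Big[\sqrt{s_j}\,\langle\xi_{\ell_j},z_\ell\rangle-\frac{s_j}{2}\,|z_\ell-\bar z_{\ell_{j-1}}|^2\Big], \tag{2}$$

$$F_H(z)=\frac1K\sum_\ell H(z_\ell)-\Gamma(z). \tag{3}$$

```
Tree Cut
Input:  an energy H, integers N and T.
Output: a random labeling.
1. Draw the Gaussian vectors and center them in each sibling group.
2. Form the joint energy (3) on K = N^T copies of the sites.
3. Compute a minimizer z of the joint energy.
4. Return the labeling of z at a uniformly random leaf.
```

For a node $u$ with $k$ leaves below it,

$$\sum_\ell|z_\ell-\bar z_u|^2=\frac1{2k}\sum_{\ell,\ell'}|z_\ell-z_{\ell'}|^2,$$

where the sums run over those leaves. So $-\Gamma$ consists of one-site terms and attractive couplings between copies of the same site. If $H$ is submodular, or pairwise submodular, then so is $F_H$. In the pairwise case, step 3 is one minimum cut.

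**Theorem 1** *Let $H$ be any energy on $\Omega$, let $N\ge2$ and $0<\delta<n$, and take*

$$T=\big\lceil N\log_2\big(1+8\log(nL/\delta)\big)\big\rceil. \tag{4}$$

*Then the output law $\nu$ of Tree Cut satisfies*

$$D(\nu\|\mu)\ \le\ \mathbb E\min F_H+\log Z(H)\ \le\ \frac{3\,\mathrm{Ent}(\mu)+\mathrm{Var}(\mu)}{N}+\delta. \tag{5}$$

*If step 3 misses the minimum by $\delta'$ on average, the bound on the divergence increases by $\delta'$.*

*Proof.* We first show that no joint labeling, however it depends on the noise, earns more expected reward than the entropy of its output. We then construct a joint labeling whose leaves have law $\mu$ and whose reward is nearly $\mathrm{Ent}(\mu)$.

*Step 1: an exponential bound.* We claim that for every $H':\Omega\to\mathbb R\cup\{+\infty\}$,

$$\mathbb E\,e^{-\min F_{H'}}\le Z(H'). \tag{6}$$

We prove this for arbitrary positive $s_1,\dots,s_T$ by induction on $T$. For $T=0$ it says that $e^{-\min H'}\le Z(H')$.

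Let $T\ge1$, put $s=s_1$, and let $\bar z$ be the average over all leaves. For a child $c$ of the root, let $z^c$ be the part of $z$ below $c$. Let $F^c$ denote the joint energy of that subtree, with parameters $s_2,\dots,s_T$. Since $K^{-1}\sum_\ell|z_\ell-\bar z|^2=K^{-1}\sum_\ell|z_\ell|^2-|\bar z|^2$, we have

$$NF_{H'}(z)=\sum_c F^c_{H'-\sqrt s\langle\xi_c,\cdot\rangle+s|\cdot|^2/2}(z^c)-\frac{Ns}2|\bar z|^2 .$$

For a new standard Gaussian vector $\gamma$,

$$e^{Ns|\bar z|^2/2}=\mathbb E_\gamma\exp\Big(\sqrt{s/N}\,\sum_c\langle\gamma,\bar z_c\rangle\Big).$$

Define

$$\zeta_c=\xi_c+\gamma/\sqrt N,\qquad H_c(x)=H'(x)-\sqrt s\,\langle\zeta_c,x\rangle+\frac s2|x|^2 .$$

Then for every $z$,

$$e^{-NF_{H'}(z)}=\mathbb E_\gamma\prod_c e^{-F^c_{H_c}(z^c)}\le\mathbb E_\gamma\prod_c e^{-\min F^c_{H_c}}. \tag{7}$$

The covariance of $\xi_c$ and $\xi_{c'}$ is $\mathbf 1(c=c')-1/N$ times the identity. Hence the $\zeta_c$ are independent standard Gaussian vectors, and $\mathbb E Z(H_c)=Z(H')$. The noises inside the subtrees are independent of each other and of the $\zeta_c$. Apply (7) to a minimizer, and use the induction hypothesis conditionally on the $\zeta_c$. This gives

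$$\mathbb E\,e^{-N\min F_{H'}}\le\mathbb E\prod_cZ(H_c)=Z(H')^N .$$

Jensen's inequality now proves (6).

*Step 2: the first inequality.* Let $z$ be any random joint labeling, and let $\nu$ be the law of its value at an independent uniform leaf. Apply (6) to the deterministic energy $H'=-\log\nu$, for which $Z(H')=1$. By Jensen's inequality,

$$0\le\mathbb E\min F_{H'}\le\mathbb EF_{H'}(z)=\mathrm{Ent}(\nu)-\mathbb E\Gamma(z).$$

Therefore

$$D(\nu\|\mu)=\nu(H)-\mathrm{Ent}(\nu)+\log Z(H)\le\mathbb EF_H(z)+\log Z(H).$$

This proves the first inequality in (5), and shows how an inexact minimizer affects it.

*Step 3: a comparison labeling.* We recall the standard facts of stochastic localization [10, 9]. Let

$$\mu_{t,h}(x)\propto\mu(x)\,e^{\langle h,x\rangle-t|x|^2/2}.$$

Given a standard Brownian motion $B$, solve $dh_t=m_t\,dt+dB_t$ with $h_0=0$, where $m_t$ is the mean of $\mu_{t,h_t}$. The drift is Lipschitz in $h_t$, so there is a unique strong solution. At time $t_T$, draw $U$ from $\mu_{t_T,h_{t_T}}$. Then the following hold.

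- $U$ has law $\mu$, and $h_t-tU$ is a Brownian motion independent of $U$.
- Given $B$ up to time $t$, the law of $U$ is $\mu_{t,h_t}$.
- $dm_t=C_t\,dB_t$, where $C_t$ is the covariance matrix of $\mu_{t,h_t}$.

Put $R(t)=\mathbb E|U-m_t|^2=\mathbb E\,\mathrm{tr}\,C_t$. This function is nonincreasing, and $R(0)=\mathrm{Var}(\mu)$. By the identity of Guo, Shamai and Verdú [15],

$$I:=\frac12\int_0^{t_T}R(t)\,dt=\mathrm{Ent}(\mu)-\mathrm{Ent}(U\mid h_{t_T}). \tag{8}$$

We run this process on the tree. The edge leading to a node $u$ of depth $j$ represents the time interval $[t_{j-1},t_j]$. It carries a Brownian path with total increment $\sqrt{s_j}\,\gamma_u$, filled in by an independent Brownian bridge. Each branch from the root then carries a standard Brownian motion. Solve the equation along every branch, and let $z_\ell$ be the variable $U$ drawn at the leaf $\ell$. Each $z_\ell$ has law $\mu$.

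By the Itô isometry,

$$\mathbb E\sqrt{s_j}\,\langle\gamma_{\ell_j},z_\ell\rangle=\mathbb E\langle B_{t_j}-B_{t_{j-1}},\,m_{t_j}-m_{t_{j-1}}\rangle=\int_{t_{j-1}}^{t_j}R(t)\,dt .$$

The vectors of the other siblings of $\ell_j$ are independent of $z_\ell$. Replacing $\gamma_{\ell_j}$ by $\xi_{\ell_j}$ therefore multiplies this expectation by $1-1/N$.

All leaves below a node $u$ of depth $j-1$ share the same value of $m_{t_{j-1}}$. Their average $\bar z_u$ minimizes the sum of squared distances to them, so

$$\mathbb E\,\frac1K\sum_\ell|z_\ell-\bar z_{\ell_{j-1}}|^2\le R(t_{j-1}).$$

For $j\ge2$ we have $s_jR(t_{j-1})\le(1+1/N)\int_{t_{j-2}}^{t_{j-1}}R(t)\,dt$, because $R$ is nonincreasing. Summing over $j$,

$$\mathbb E\Gamma(z)\ge2\Big(1-\frac1N\Big)I-\Big(1+\frac1N\Big)I-\frac{\mathrm{Var}(\mu)}{2N}=\Big(1-\frac3N\Big)I-\frac{\mathrm{Var}(\mu)}{2N}.$$

Since $\mu(H)+\log Z(H)=\mathrm{Ent}(\mu)$, equation (8) gives

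$$\mathbb E\min F_H+\log Z(H)\le\frac{3\,\mathrm{Ent}(\mu)}N+\frac{\mathrm{Var}(\mu)}{2N}+\mathrm{Ent}(U\mid h_{t_T}). \tag{9}$$

*Step 4: the remaining entropy.* Put $t=t_T$, and let $\varphi_a$ be the density of $h_{t,v}$ given $U_v=a$. It is Gaussian with mean $ta$ and covariance $t$ times the identity. Thus $\int\sqrt{\varphi_a\varphi_b}=e^{-t|a-b|^2/8}$.

A conditional entropy is at most the logarithmic loss of any predictor. Predict the label $a$ with probability proportional to $\sqrt{\varphi_a(h_{t,v})}$. Then

$$\mathrm{Ent}(U_v\mid h_t)\le\mathbb E\log\Big(1+\sum_{b\ne U_v}\sqrt{\frac{\varphi_b(h_{t,v})}{\varphi_{U_v}(h_{t,v})}}\Big)\le Le^{-t/8}.$$

By (4), $t_T\ge2^{T/N}-1\ge8\log(nL/\delta)$. Summing over $v$, the last term of (9) is at most $\delta$. *End of Proof.*

Theorem 1 does not use submodularity. For example, unordered labels can be placed at the vertices of a regular simplex. The couplings between copies are then Potts couplings, and the theorem reduces sampling a Potts posterior, in the sense of (5), to minimizing another Potts energy. With three or more labels that minimization is NP-hard in general.

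## 5. Posteriors of noisy images

A divergence of $o(n)$ does not by itself make a sampler accurate. A distribution may have two distant phases of nearly equal free energy, and the sampler may return the wrong one. We now show that image data exclude this for submodular energies. Throughout this section the labels are ordered.

Let $M(x)=\sum_vx_v$, and define

$$\Psi_\mu(\lambda)=\log\mu(e^{\lambda M})+\log\mu(e^{-\lambda M}).$$

The following lemma reduces the problem to the fluctuations of the single statistic $M$. It combines Newman's comparison of Lipschitz functions with linear ones [23] and the duality between transport and entropy [2].

**Lemma 1** *If $\mu$ has a submodular energy, then for every $\nu$ on $\Omega$ and every $\lambda>0$,*

$$W(\nu,\mu)\le\frac{2D(\nu\|\mu)+\Psi_\mu(\lambda)}{\lambda}. \tag{10}$$

*Proof.* By Kantorovich duality it is enough to bound $\nu(f)-\mu(f)$ when $f$ is 1-Lipschitz for the distance $\sum_v|x_v-x'_v|$. The functions $f_\pm=(M\pm f)/2$ are nondecreasing, with $f_++f_-=M$ and $f_+-f_-=f$.

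The FKG inequality [12] says that under $\mu$ two nondecreasing functions have nonnegative covariance, and so do two nonincreasing ones. Together with Jensen's inequality it gives

$$\mu(e^{\lambda M})\ge\mu(e^{\lambda f_+})\,e^{\lambda\mu(f_-)},\qquad\mu(e^{-\lambda M})\ge\mu(e^{-\lambda f_-})\,e^{-\lambda\mu(f_+)}.$$

For every function $\phi$ we have $\nu(\phi)\le D(\nu\|\mu)+\log\mu(e^\phi)$. Apply this to $\lambda f_+$ and to $-\lambda f_-$, and add. The result is

$$\lambda\nu(f)\le2D(\nu\|\mu)+\Psi_\mu(\lambda)+\lambda\mu(f).$$

*End of Proof.*

Let $\nu_y$ be the output law of Tree Cut for the energy of the posterior $\mu_y$.

**Theorem 2** *Suppose that $X$ is drawn from a prior with submodular energy and labels in $\{0,\dots,L\}$, and that $Y$ is obtained from $X$ by independent noise of level $\sigma$. Given $\varepsilon>0$, put $\eta=\min(1,\varepsilon^2/(16\sigma^2))$, and run Tree Cut with*

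$$N=\lceil6L^2/\eta\rceil,\qquad T=\big\lceil N\log_2\big(1+8\log(2L/\eta)\big)\big\rceil .$$

*Then, with probability at least $1-2e^{-\varepsilon^2n/(32\sigma^2)}$ over $Y$,*

$$W(\nu_Y,\mu_Y)\le\varepsilon n .$$

*The number of copies depends only on $L$ and $\sigma/\varepsilon$.*

*Proof.* For every $y$,

$$3\,\mathrm{Ent}(\mu_y)+\mathrm{Var}(\mu_y)\le\big(3\log(L+1)+L^2/4\big)n\le3L^2n .$$

Theorem 1 with $\delta=\eta n/2$ therefore gives $D(\nu_y\|\mu_y)\le\eta n$.

The data provide an estimate of $M(X)$ that does not involve the prior, namely $G(Y)=\sum_vg_v(Y_v)$. By (1) and the independence of the noise,

$$\mathbb E\Big[\mu_Y\big(e^{\pm\lambda(M-G(Y))}\big)\Big]=\mathbb E\,e^{\pm\lambda(M(X)-G(Y))}\le e^{\lambda^2\sigma^2n/2}.$$

By Markov's inequality, both posterior means are at most $e^{\lambda^2\sigma^2n}$ outside an event of probability at most $2e^{-\lambda^2\sigma^2n/2}$. The term $G(Y)$ cancels in their product. Hence $\Psi_{\mu_Y}(\lambda)\le2\lambda^2\sigma^2n$, and Lemma 1 gives

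$$W(\nu_Y,\mu_Y)\le(2\eta/\lambda+2\lambda\sigma^2)\,n .$$

Take $\lambda=\varepsilon/(4\sigma^2)$. *End of Proof.*

To estimate the labeling, run the algorithm $r$ times independently and choose the most frequent label at each site. For a given image $y$, the expected number of wrong labels exceeds that of the Bayes estimator by at most

$$2W(\nu_y,\mu_y)+n\sqrt{(L+1)/r}. \tag{11}$$

Indeed, the excess at a site is at most the $\ell^1$ distance between the observed frequencies and the posterior marginal. The frequencies are within $\sqrt{(L+1)/r}$ of the marginal of $\nu_y$ on average. The $\ell^1$ distances between the marginals of $\nu_y$ and $\mu_y$ add up to at most $2W(\nu_y,\mu_y)$. So in the setting of Theorem 2, a constant number of minimizations attains the Bayes error per pixel to any fixed accuracy.

We now give a bound on the scale of the entropy. Suppose that each site is also a *seed*, independently with probability $\rho$, and that the true labels of the seeds are revealed. This is the setting of inpainting and of semi-supervised labeling.

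**Theorem 3** *Suppose that $X$ is drawn from a prior with submodular energy and labels in $\{0,\dots,L\}$. Let $Y$ consist of seeds at rate $\rho>0$ and of an image $Y^0$ with independent noise of any kind, possibly uninformative. For $\varepsilon,\delta\in(0,1)$, there is a choice of $N$ and $T$ for which*

$$\mathbb E\,W(\nu_Y,\mu_Y)\le\varepsilon\,\mathrm{Ent}(X\mid Y^0)+\delta$$

*and the number of copies is at most $(2+\log(n/\delta))^C$. Here $C$ depends only on $\varepsilon$, $\rho$ and $L$.*

*Proof.* Write $\mathcal H=\mathrm{Ent}(X\mid Y^0)$. Represent the seed set as $S_1\cup S_2$, where $S_1$ and $S_2$ are independent and each has rate $p=1-\sqrt{1-\rho}$. Knowing this decomposition does not change the posterior. Put

$$Y^1=(Y^0,S_1,X_{S_1}),\qquad c_v=\mathbb E[X_v\mid Y^1],\qquad R_1=\sum_v\mathbb E(X_v-c_v)^2 .$$

We use $S_1$ to bound the variance and $S_2$ to bound $\Psi$.

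Fix an order of the sites. By the chain rule, and because conditioning reduces entropy,

$$\mathcal H\ge\mathrm{Ent}(X_{S_1}\mid Y^0,S_1)\ge p\sum_v\mathrm{Ent}(X_v\mid Y^1).$$

If the most likely value of a label has probability $\pi$, then its variance is at most $L^2(1-\pi)$, and its entropy is at least $-\log\pi\ge1-\pi$. Hence

$$R_1\le L^2\mathcal H/p. \tag{12}$$

Also $\mathbb E\,\mathrm{Var}(\mu_Y)\le R_1$ and $\mathbb E\,\mathrm{Ent}(\mu_Y)\le\mathcal H$. Theorem 1, with an additive error $\delta_0$ to be chosen, gives

$$\mathbb E\,D(\nu_Y\|\mu_Y)\le\frac{4L^2\mathcal H}{pN}+\delta_0. \tag{13}$$

Next let $|\lambda|\le p/(4L)$, and define

$$u_v=X_v-c_v,\qquad w_v=1-e^{-\lambda u_v},\qquad G=-\sum_{v\in S_2}\log(1-w_v/p).$$

We have $w_v\le\lambda u_v$ and $|w_v|\le2|\lambda u_v|\le p/2$. The variable $G$ is a function of the observed data $(Y^1,S_2,X_{S_2})$. Averaging over $S_2$,

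$$\mathbb E\big[e^{\lambda\sum_vu_v-G}\mid X,Y^1\big]=\prod_ve^{\lambda u_v}(1-w_v)=1 .$$

Now condition on the observed data instead, and apply Jensen's inequality. This gives

$$\mathbb E\log\mu_Y(e^{\lambda M})\le\lambda\sum_v\mathbb Ec_v+\mathbb EG .$$

Since $-\log(1-a)\le a+a^2$ for $|a|\le1/2$, and $\mathbb Eu_v=0$,

$$\mathbb EG\le\sum_v\mathbb E\big(w_v+w_v^2/p\big)\le4\lambda^2R_1/p .$$

Adding the bounds for $\lambda$ and $-\lambda$, we obtain

$$\mathbb E\,\Psi_{\mu_Y}(\lambda)\le8\lambda^2R_1/p. \tag{14}$$

For $\lambda>0$, Lemma 1 and equations (12) to (14) give

$$\mathbb E\,W(\nu_Y,\mu_Y)\le\Big(\frac{8L^2}{pN\lambda}+\frac{8\lambda L^2}{p^2}\Big)\mathcal H+\frac{2\delta_0}\lambda .$$

Take

$$\lambda=\frac{\varepsilon p^2}{16L^2},\qquad N=\Big\lceil\frac{256L^4}{\varepsilon^2p^3}\Big\rceil,\qquad\delta_0=\frac{\lambda\delta}2 .$$

The right side is then at most $\varepsilon\mathcal H+\delta$. By (4), the number of copies is at most $N(1+8\log(nL/\delta_0))^{N\log_2N}$, which has the stated form. *End of Proof.*

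The image $Y^0$ may itself contain seeds. So the entropy in Theorem 3 can be taken conditional on all the data except a small fixed fraction of the seeds.

## 6. Performance analysis

For a pairwise energy with $m$ terms, the network in step 3 has $O(KnL)$ nodes and $O(L^2K(m+Kn))$ arcs. Rounding the coefficients to inverse polynomial precision adds only an inverse polynomial $\delta'$ in Theorem 1. Suppose that the terms of the posterior energy are polynomially bounded. The maximum flow algorithm of [4] then gives expected time $(m+n)^{1+o(1)}$ in Theorem 2, for fixed $\varepsilon,\sigma,L$. The same holds in Theorem 3, for fixed $\varepsilon,\rho,L$ and inverse polynomial $\delta$. For general submodular energies the time is polynomial.

We compare this with the two-label version of Swendsen-Wang cuts [1]. One step turns on each edge $e$ between equal labels independently with probability $q_e$. It then selects a connected component and relabels it under an acceptance rule that satisfies detailed balance.

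**Proposition 1** *There are two-label pairwise submodular priors, noise of a fixed level, and a constant $c>0$ with the following property. With probability $1/2-o(1)$ over the image, there is an initial distribution from which Swendsen-Wang cuts stay at distance $W\ge n/5$ from the posterior for $e^{cn}$ steps. This holds for all edge probabilities, which may depend on the image.*

*Proof.* Take a star whose center has a uniform label. The leaves are independent, with mean $1/2$ if the center is 0 and mean $3/4$ if it is 1. Each label is observed correctly with probability $(1+\tau)/2$, where $\tau>0$ is a small constant.

Under the posterior $\mu$, the leaves are independent given the center. Their means in the two cases are $a_v=1/2+O(\tau)$ and $b_v=3/4+O(\tau)$. The probabilities $\pi_0,\pi_1$ of the two center labels satisfy $\pi_1/\pi_0\le e^{O(\tau n)}$.

Let $P$ be the transition matrix. A move $x\to x'$ that raises the center also raises a set $A$ of leaves. Its probability is at most $\prod_{v\in A}q_v$ times the product of $1-q_v$ over the leaves that stay 0. The same bound holds for the reverse move, with the leaves that stay 1. By detailed balance, $\mu(x)P(x,x')$ is the geometric mean of itself and $\mu(x')P(x',x)$. Summing over all such moves, the stationary flow from center 0 to center 1 is at most

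$$\sqrt{\pi_0\pi_1}\prod_v\big(\alpha_v\sqrt{1-q_v}+\beta_vq_v\big),$$

where

$$\alpha_v=\sqrt{a_vb_v}+\sqrt{(1-a_v)(1-b_v)},\qquad\beta_v=\sqrt{(1-a_v)b_v}.$$

Each factor is at most $\beta_v+\alpha_v^2/(4\beta_v)$. This is less than $0.994$ at $\tau=0$, and less than $0.995$ for small $\tau$.

Start from $\mu$ conditioned on center 0. The law of the chain, restricted to paths on which the center has not changed, stays below this initial law. So the center first changes at any given step with probability at most $\sqrt{\pi_1/\pi_0}\,0.995^{n-1}$. For small $\tau$ and large $n$ this is at most $e^{-2cn}$, with $c>0$. For $e^{cn}$ steps, the mean of $M$ is therefore at most $(1/2+O(\tau)+o(1))n$.

If the true center is 1, then $\pi_1\to1$ in probability by the law of large numbers. In that case $\mu(M)\ge(3/4-O(\tau)-o(1))n$. Since $M$ is 1-Lipschitz, the claim follows. *End of Proof.*

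The next proposition explains why Theorem 2 excludes a set of images.

**Proposition 2** *Suppose that a polynomial-time algorithm samples every two-label pairwise submodular posterior with Gaussian noise within $W\le n/10$, for every image. Then #BIS has a fully polynomial randomized approximation scheme.*

*Proof.* The image $y\equiv1/2$ leaves the prior unchanged, so the algorithm samples every pairwise submodular energy.

Let a bipartite graph have $Z$ independent sets. They correspond to the labelings with $x_u\le x_w$ for each edge from a left vertex $u$ to a right vertex $w$. Take $k$ disjoint copies. Add a site $o$ with energy $\theta x_o$, and require $x_v\le x_o$ for all $v$. Add clones of $o$, required to equal $x_o$, until they form at least nine tenths of all $n$ sites. For $0\le\theta\le n$, enforce each inequality by the submodular penalty $(2n+10)\max(x_u-x_w,0)$.

Violations then have total probability below $0.001$. Given no violation, the odds of $x_o=1$ are $Z^ke^{-\theta}$. The mean label of the clones under the sampler is within $1/9$ of its true value. Repeated sampling therefore distinguishes $k\log Z\ge\theta+1$ from $k\log Z\le\theta-1$. A binary search on $\theta$ finds $k\log Z$ within a constant, and hence $Z$ within a factor $e^{O(1/k)}$. *End of Proof.*

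Three limits of these results should be stated. First, the number of copies in Theorem 2 is $\exp(\tilde O(L^2\sigma^2/\varepsilon^2))$ for small $\varepsilon/\sigma$, so the bounds do not describe a practical implementation. Second, the error is measured by $W$, and a small fraction of the marginals may be wrong. Third, Theorems 2 and 3 do not cover Potts priors with three or more unordered labels.
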